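\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\HCurl}{H(\mathbf{curl})}
\newcommand{\CURL}{\mathbf{curl}\,}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\br}{\bm{r}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Z}{\mathbb{Z}}

\title[MG for $\HCurl$ with disjoint blocks]{Multigrid for $\HCurl$ with disjoint connected blocks of bounded size: a lower bound in 3$D$ and a uniformly convergent method in 2$D$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Oh's substructuring smoothers for the lowest order hexahedral N\'ed\'elec element use nonoverlapping subdomains, but up to four local problems share an interface unknown. We ask whether this sharing can be removed on uniform cubic meshes with the standard coarse spaces. Let the unknowns, or the interface unknowns, be partitioned into disjoint connected blocks of any shape and of diameter at most $Lh$, small relative to the domain. We prove that the contraction number with $m$ smoothing steps is at least $1-C_Lmh^2/\alpha$, where $\alpha$ is the curl coefficient, even if the coarse problem is solved exactly. The corresponding statement in two dimensions is false: on the unit square we construct such a partition for which the block Jacobi V--cycle converges uniformly in $h$ and $\alpha$.
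\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\mathbb{R}^3$ be a rectangular box with outward unit normal $\bm n$, let $\alpha>0$ be a constant, and let $\bm f\in(L^2(\Omega))^3$. We study multigrid solvers for
\begin{equation}\label{eq:model}
\begin{aligned}
\CURL(\alpha\,\CURL\bu)+\bu&=\bm f&&\text{in }\Omega,\\
\bu\times\bm n&=0&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
The weak solution $\bu\in H_0(\mathbf{curl};\Omega)$ satisfies $a(\bu,\bv)=(\bm f,\bv)$ for all $\bv\in H_0(\mathbf{curl};\Omega)$, where $(\cdot,\cdot)$ is the $L^2$ inner product and
\begin{equation}\label{eq:form}
a(\bw,\bv):=\alpha(\CURL\bw,\CURL\bv)+(\bw,\bv).
\end{equation}
We write $\|\cdot\|$ and $\|\cdot\|_a$ for the corresponding norms. A problem of this type arises in each implicit time step for Maxwell's equations.

A smoother for \eqref{eq:model} has to deal with the gradient fields. Hiptmair \cite{Hip} relaxes them in a separate sweep, and Arnold, Falk, and Winther \cite{AFW97,AFW00} solve on overlapping patches. Brenner and Oh \cite{BO} replaced the patches by substructuring for $H(\mathrm{div})$, with each interface unknown in a single local space. Oh \cite{Oh,Oh2} carried this approach over to $\HCurl$ and proved uniform V--cycle convergence for a vertex-based smoother. The subdomains in \cite{Oh} do not overlap, but the local spaces do: in both smoothers proposed there, an unknown inside a coarse face belongs to as many as four of them. It is natural to ask whether a better grouping of the unknowns would bring this number down to one.

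Robust subspace correction requires that the kernel of the curl be the sum of its intersections with the subspaces; see \cite{Sch,LWXZ,FKMW}. Disjoint blocks miss gradients at their interfaces. This does not settle the question, because the coarse space is one of the subspaces. Cubic blocks of side $Lh$ miss a fraction $O(1/L)$ of the gradients, while the coarse space supplies about one eighth of them. The closest lower bound that we know is due to Zikatanov \cite{Zik}, who showed that a two-level method with a point smoother is not optimal in $\HCurl$. For other equations, nonoverlapping block smoothers are studied in \cite{CB}, and limits of local Schwarz smoothers in \cite{KSP}.

In this paper, we answer the question for lowest order elements on uniform meshes, standard coarsening, and connected blocks of bounded size. In three dimensions, every such partition fails. A fixed fraction of the eigenvalues of the error operator lies within $O(mh^2/\alpha)$ of one (Theorem~\ref{thm:3D}). This holds for additive and multiplicative smoothing, with or without substructuring, and no regularity of the interfaces is assumed. The main step is to show that coarse trilinear functions cannot take arbitrary values on a set of fine nodes that encloses a cube of $4^3$ coarse elements. In two dimensions, on the other hand, the coarse spaces can supply all the missing gradients. On the unit square, block Jacobi smoothing on a diagonal brick pattern gives a uniformly convergent V--cycle (Theorem~\ref{thm:2D}).

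Section~\ref{sec:fem} describes the discretization and Section~\ref{sec:mg} the algorithms. The lower bound is proved in Section~\ref{sec:analysis}. Section~\ref{sec:2D} contains the two-dimensional construction, and Section~\ref{sec:conclusions} some concluding remarks.

\section{Finite element discretization}\label{sec:fem}
Let $\cT_h$ be a mesh of $\Omega$ consisting of cubes of side $h$. We denote by $N_h\subset H_0(\mathbf{curl};\Omega)$ the lowest order N\'ed\'elec space; see \cite{Monk}. On each cube, the $j$th component of a field in $N_h$ is independent of $x_j$ and bilinear in the other two variables. The unknowns are the integrals $\int_e\bv\cdot\bm t_e\,ds$ over the interior edges $e$, and $\phi_e$ denotes the associated basis.

Let $W_h\subset H^1_0(\Omega)$ be the continuous trilinear space, with nodal basis $\psi_x$. The curl-free fields in $N_h$ are exactly those in $\nabla W_h$. The edge interpolant $\Pi_h$ and the nodal interpolant $I_h$ satisfy $\Pi_h\nabla=\nabla I_h$.

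\section{Multigrid algorithms}\label{sec:mg}
\subsection{Triangulations and grid transfer operators}
The cubic meshes $\cT_0,\cT_1,\dots$ are obtained by uniform refinement, with $h_k=h_{k-1}/2$. Their spaces $N_k$ and $W_k$ are nested, and the grid transfers are the inclusion and its transpose. We denote by $P_k$ the $a$-orthogonal projection onto $N_k$. On a fixed level we write $h=h_k$ and $H=h_{k-1}$.

\subsection{Smoothers}
A smoother is specified by a graph $\cG_k$ and by sets $\cB_i$ of interior edges of $\cG_k$, called \emph{blocks}, which together cover all its interior edges.

\subsubsection{Block smoothers}
Here $\cG_k$ consists of all vertices and edges of $\cT_k$. The local spaces are $N_k^i=\operatorname{span}\{\phi_e:e\in\cB_i\}$.

\subsubsection{Substructuring smoothers}
Here $\cG_k$ consists of the vertices and edges of $\cT_k$ that lie on faces of $\cT_{k-1}$. The local spaces $N_k^i$ are of two kinds. Each coarse element has an interior space, formed by the fields in $N_k$ supported in that element. Each block $\cB_i$ has the space of fields that are $a$-orthogonal to all interior spaces and whose unknowns on $\cG_k$ vanish outside $\cB_i$. The smoothers of \cite{Oh} have this form, with overlapping blocks of 18 or 60 edges.

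\subsubsection{Disjoint blocks}
Let $L$ be a positive even integer. For either type, we say that the blocks form an \emph{$L$-partition} if they are pairwise disjoint, each is a connected graph, and each lies in an axis-parallel cube of side $Lh$.

\subsection{Multigrid cycles}
Let $P_{k,i}$ be the $a$-orthogonal projection onto $N_k^i$. An additive smoothing step has the error operator $I-\eta\sum_iP_{k,i}$, where $\eta>0$ is chosen so that $\eta\sum_iP_{k,i}\le I$. A multiplicative step is the product of the operators $I-P_{k,i}$ in some order. Let $R_k$ be the error operator of $m$ steps and $R_k^*$ its $a$-adjoint. The symmetric cycle with $\gamma$ coarse calls has the error operator
\begin{equation}\label{eq:E}
E_0=0,\qquad E_k=R_k^*\left(I-P_{k-1}+E_{k-1}^\gamma P_{k-1}\right)R_k .
\end{equation}
The V--cycle is the case $\gamma=1$. The two-grid method is obtained by replacing $E_{k-1}$ with zero. In all cases $E_k$ is self-adjoint with respect to $a(\cdot,\cdot)$, and $0\le E_k\le I$.

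\section{Convergence analysis in three dimensions}\label{sec:analysis}
\subsection{Interpolation on separating sets}
In this subsection the coarse mesh is the unit lattice $\Z^3$. Its vertices, edges, and faces are called \emph{cells}; cubes are not cells. Let $\cG$ be the graph on the cells in which every edge is adjacent to its two ends and to its four faces. If cells are identified with their centers, $\cG$ is the graph used for substructuring.

\begin{prop}\label{prop:dep}
Let $S$ be a finite set of cells that includes all cells contained in $[-2,2]^3$. Let $U$ consist of the cells outside $S$ that are adjacent to a cell of $S$. Then the evaluations at the centers of the cells of $U$ are linearly dependent on the continuous piecewise trilinear functions.
\end{prop}

We argue by contradiction, and assume in Lemmas~\ref{lem:reduce}--\ref{lem:nodead} that the proposition fails. A set of vertices \emph{spans} a cell if it contains all corners of that cell. An edge outside $U$ is \emph{loose} if its two ends and its four faces are in $U$.

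\begin{lem}\label{lem:reduce}
There are a finite set $U$ of cells and a sign for each cell outside $U$, loose edges excepted, with the following properties.
\begin{itemize}
\item[(U1)] Adjacent cells outside $U$ have the same sign. The cells in $[-2,2]^3$ are positive, and all distant cells are negative.
\item[(U2)] Every finite set $X$ of vertices spans at most $|X|$ cells of $U$.
\item[(U3)] No cube has two pairs of opposite faces in $U$.
\item[(U4)] Every face in $U$ has a positive edge and a negative edge.
\item[(U5)] Every vertex in $U$ has at least two positive and two negative edges.
\end{itemize}
\end{lem}
\begin{proof}
Start with a counterexample to the proposition. Make $S$ positive and the other cells outside $U$ negative, which gives (U1). The value at the center of a cell is the mean of the values at its corners, so independence gives (U2). It also gives (U3), since both pairs of faces would average to the value at the center of the cube.

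Suppose that a face in $U$ has no negative edge. We remove it from $U$ and make it and its loose edges positive. Suppose that a vertex $V\in U$ has at most one negative edge. We remove $V$ from $U$, make $V$ and its loose edges positive, and put the negative edge, if there is one, into $U$. This preserves (U2), because a set that spans the new edge contains $V$. We use the same operations with the signs exchanged. They all preserve (U1)--(U3) and lower the total number of vertices and faces in $U$. When none applies, (U4) and (U5) hold.
\end{proof}

Condition (U2) is of Schoenberg--Whitney type; cf.\ \cite{SS}. We call $X$ \emph{tight} if it spans exactly $|X|$ cells of $U$. The number of spanned cells is supermodular in $X$, so unions and intersections of tight sets are tight. By (U2), each vertex of a tight set is a corner of a cell of $U$ spanned by that set. A cube or a cell \emph{fixes} a vertex if the vertex belongs to a tight set of its corners. If two cubes fix a vertex, then so does their intersection.

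We use the following notation at a vertex $V\in U$. For mutually perpendicular directions $p,q,r\in\{\pm e_1,\pm e_2,\pm e_3\}$, the edge, face, and cube that they generate at $V$ are $[p]$, $[p,q]$, and $[p,q,r]$.
\begin{itemize}
\item The direction $p$ is \emph{dead} if $[p]\in U$ or $V+p\in U$. By (U2), these cannot both hold. Otherwise $p$ is \emph{live}. In that case $[p]$ has a sign, which we also attach to $p$, and $[p]$ does not fix $V+p$.
\item A \emph{bar} is an edge that has a sign and has both ends in $U$. Since a bar is not loose, one of its faces is outside $U$.
\item A perpendicular pair $(p,q)$ is a \emph{cut} if $[p]$ and $[q]$ have opposite signs. Then $[p,q]\in U$. The cut is \emph{live} if both directions are live.
\end{itemize}
The next four lemmas are symmetric in the two signs.

Each face is divided into four fine squares. Two cells \emph{touch} if they are corners of the same fine square, and a \emph{chain} is a sequence of cells in which consecutive cells touch. We use two standard facts of planar duality \cite[Chapter~2]{Kes}. If $U$ separates two boundary nodes of a disc tiled by fine squares, then a chain of $U$ in the disc joins the two boundary arcs between them. If a finite set $U$ separates a node from infinity in a lattice plane, then a closed chain of $U$ in that plane winds around the node.

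\begin{lem}\label{lem:cube}
Let $(p,q)$ be a cut at $V\in U$ with $q$ live, and let $r$ be a dead direction perpendicular to both. If $[p]$ is a bar, assume that $[p,r]\notin U$. Put $F=[p,q]$.
\begin{itemize}
\item[(i)] The cube $[p,q,r]$ fixes all four corners of $F$.
\item[(ii)] These corners span exactly three cells of $U$, namely $V$, $F$, and one more.
\item[(iii)] If $[p]$ is a bar and $[r]\in U$, then the edge from $V+p$ to $V+p+r$ is not in $U$.
\end{itemize}
\end{lem}
\begin{proof}
The other five faces of the cube form a disc in which $U$ separates $[p]$ from $[q]$. Hence a chain of $U$ in this disc leads from $V$ to another cell $\tau$ on the boundary of $F$. Take a shortest such chain. Its second cell is $[r]$, $[p,r]$, or $[q,r]$, and none of these three occurs later. Only its first and last cells lie in $F$.

Suppose first that the chain contains the vertex $V+r$, followed by the face opposite to $F$. That face is at least the fourth cell. The next cell is on its boundary and touches no cell of $F$. Thus the chain has at least seven cells. Together with $F$, they exhaust the eight cells that (U2) allows in the cube. This gives (i) and (ii), and (iii) is void because $[r]\notin U$.

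Otherwise, start from the tight set $\{V,V+r\}$. Consider in order the cells of the chain after the last one contained in the closed edge $[r]$, and adjoin their corners. An edge brings at most one new vertex. A face brings at most two, provided that both ends of one of its edges are already present, and the cell after a face brings none. So the set remains tight after each edge, and after each face taken together with its successor. In particular, a vertex cannot follow an edge, since it would add a cell and no vertex. This also verifies the proviso inductively. Indeed, a face follows an edge, or follows $V$ and contains $[r]$, or follows a vertex that follows another face. Two faces of a cube with a common corner have a common edge.

The resulting tight set contains at least three corners of $F$. This is clear if $\tau$ is an edge. If $\tau$ is a vertex, it follows a face, and it is $V+p+q$ or $V+p$. In the first case that face contains $V+p$ or $V+q$. In the second case $[p]$ is a bar, so the face is not $[p,r]$, and it contains $V+p+q$. Adjoining the corners of $F$ therefore adds a cell and at most one vertex. We obtain a tight set $X$ that spans only those cells of $U$ that we have counted. This proves (i) and (ii).

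In (iii) we have $\tau=V+p$, and the face before $\tau$ contains the edge in question. Thus $X$ spans this edge. If it were in $U$, it would occur earlier in the chain. Since it touches $\tau$, the chain would not be shortest.
\end{proof}

\begin{lem}\label{lem:live}
No vertex $V\in U$ has both a dead direction and a live cut.
\end{lem}
\begin{proof}
We begin with two consequences of (U2). Let $V+p$ and $V+q$ each be fixed by a cube at $V$.
\begin{itemize}
\item[(a)] If $(p,q)$ is a live cut, then one of these two cubes contains $[p,q]$.
\item[(b)] If $(w,p)$ and $(w,q)$ are distinct live cuts, then one of these two cubes contains $V+w$.
\end{itemize}
To see this, note that the face of a live cut has a cell of $U$ on its boundary that contains the corner opposite to $V$. Take the union of the two tight sets and $\{V\}$. If (a) failed, adjoining $V+p+q$ would add two cells. If (b) failed, adjoining $V+w$, $V+w+p$, and $V+w+q$ would add four cells.

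Now suppose that $V$ has a dead direction and a live cut.

\emph{Step 1: some live cut is perpendicular to a dead direction.}
Suppose not. Let $(p,q)$ be a live cut, and let $\pm r$ be the perpendicular directions, which are then live. We may assume that $-p$ is dead, $p$ is positive, and $q$ is negative. The pairs $(q,\pm r)$ are not cuts, so $\pm r$ are negative. Then $(p,r)$ is a live cut, so $-q$ is live. As $(-q,r)$ is not a cut, $-q$ is negative. By (U5), $[-p]$ is a positive bar. But all four of its faces are in $U$, which is impossible.

\emph{Step 2: the signs at $V$.}
Let $(p,q)$ be a live cut perpendicular to a dead direction $r$. By Lemma~\ref{lem:cube}, $[p,q,r]$ fixes $V+p$. The direction $-r$ is live. Otherwise both cubes $[p,q,\pm r]$ would fix the four corners of $[p,q]$, which would form a tight set, contrary to Lemma~\ref{lem:cube}(ii). By symmetry, we may assume that $p$ is positive and that $q$ and $-r$ are negative. Thus $(p,-r)$ is a live cut. Each of the next three claims uses Lemma~\ref{lem:cube}(i).

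First, $-q$ is live. Otherwise $[p,-q,-r]$ would also fix $V+p$, and hence so would $[p]$.

Second, $-p$ is not both live and positive. Otherwise $[-p,q,r]$ would fix $V-p$, contrary to (b) with $w=-r$.

Third, $-q$ is negative. Suppose that it is positive, so that $(-q,-r)$ is a live cut. If $-p$ is dead, then $[-p,-q,-r]$ fixes $V-r$, contrary to (a) for the cut $(p,-r)$. If $-p$ is live, it is negative, and $[-p,-q,r]$ fixes $V-q$. This contradicts (b) with $w=-r$.

By (U5), one of $[r]$ and $[-p]$ is a positive bar. Suppose that $[r,-p]\notin U$. Then $[-p]$ is positive or in $U$, so both $r$ and $-p$ are dead. Lemma~\ref{lem:cube}, applied to the bar and $\pm q$, shows that the cubes $[r,-p,\pm q]$ fix $V\pm q$. This contradicts (b) with $w=p$. Hence $[r,-p]\in U$. Since the bar has a face outside $U$, it must be $[r]$, and that face is $G=[p,r]$.

\emph{Step 3: the cubes on $G$.}
Put $A=V+r$, $B=V+p$, and $D=V+p+r$. Both cubes $[p,\pm q,r]$ fix $B$, so $G$ fixes $B$. The only cell of $G$ at $B$ that can be in $U$ is the edge $BD$. It follows that the four corners of $G$ form a tight set. They span the cells $V$, $A$, $BD$, and exactly one of $AD$ and $D$.

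Let a prime denote translation by $q$. The faces $VBB'V'$ and $VAA'V'$ are in $U$, and so is a boundary cell of the first that contains $B'$. We have now found seven cells spanned by
\[
X_0=\{V,A,B,D,V',A',B'\},
\]
so there are no others. In particular $V'A'$, $A'$, and $AA'$ are outside $U$, and $q$ is live and negative at $A$.

If $AD\in U$, put $C=A$ and $X=X_0$. If $D\in U$, put $C=D$ and $X=X_0\cup\{D'\}$. In the latter case $AD$ is a positive bar, so $ADD'A'\in U$ is an eighth cell. Then $X$ is tight, and as before $q$ is live and negative at $D$. The same reasoning in the other cube on $G$ shows that $-q$ is live and negative at $C$.

In both cases $C'$ is a corner of just one cell of $U$ spanned by $X$. This cell is a face whose corners span only three cells of $U$. Consequently,
\begin{equation}\label{eq:only}
\text{no cube other than the one containing $X$ fixes $C'$.}
\end{equation}
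Indeed, a tight set through $C'$ in another cube would meet $X$ in a tight set consisting of exactly those four corners.

\emph{Step 4: a contradiction at $C$.}
All directions are now taken at $C$. The two directions along $G$ are dead: one gives a positive bar and the other an edge in $U$. Each of the other two directions in the plane of $G$ is perpendicular to one of these. By Lemma~\ref{lem:cube} and \eqref{eq:only}, neither can be live and positive. So (U5) gives a positive bar $[w]$ that is not an edge of $G$. It has a face $[w,t]\notin U$, and $t\ne\pm q$. The edge $[t]$ is positive or in $U$, so $t$ is dead. By Lemma~\ref{lem:cube}, the cube $[w,q,t]$ fixes $C'$, contrary to \eqref{eq:only}.
\end{proof}

\begin{lem}\label{lem:bar}
Let $(p,q)$ be a cut at $V\in U$ such that $[p]$ is a bar and $q$ is live. Let $\pm r$ be the perpendicular directions. Then both faces $[p,\pm r]$ are in $U$.
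\end{lem}
\begin{proof}
Let $[p]$ be positive, and suppose that $G=[p,r]\notin U$. Every edge of $G$ is positive or in $U$. Consider an end $C$ of a bar of $G$ at which $q$ is live and negative; $V$ is an example. By Lemma~\ref{lem:live}, the other edge of $G$ at $C$ is a bar or is in $U$. For each bar of $G$ at $C$, the face generated by the bar and $q$ is in $U$. By Lemma~\ref{lem:cube}(ii), the only cells of $U$ on the boundary of that face are the ends of the bar. Hence $q$ is live and negative at the other end as well, and we can continue around $G$.

By (U3), the edges of $G$ are not all bars. So the maximal path of bars through $[p]$ in $G$ is continued at both ends by edges in $U$. These two edges are distinct, since no edge in $U$ has both ends in $U$. By (U2) for the corners of $G$, the path consists of $[p]$ alone. This contradicts Lemma~\ref{lem:cube}(iii).
\end{proof}

\begin{lem}\label{lem:nodead}
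No vertex in $U$ has a dead direction.
\end{lem}
\begin{proof}
Otherwise choose such a vertex $V$ with the largest sum of coordinates. Then $V+e_j\notin U$ for $j=1,2,3$, so there are at most three bars at $V$. By (U5), there is a live direction $q$, say negative, and a positive edge $[p]$ perpendicular to it. By Lemma~\ref{lem:live}, $[p]$ is a bar. Lemma~\ref{lem:bar} shows that its face outside $U$ is $[p,-q]$.

Let $r\in\{e_1,e_2,e_3\}$ be perpendicular to $p$ and $q$, so that $F=[p,r]\in U$. The direction $r$ is not live and negative at either $V$ or $V+p$, since Lemma~\ref{lem:bar} would then put $[p,-q]$ in $U$. It is not live and positive at $V$, by Lemma~\ref{lem:live}. As $V+r\notin U$, we conclude that $[r]\in U$.

Now the corners of $F$ span the four cells $V$, $V+p$, $[r]$, and $F$, and therefore no other cell of $U$. Hence $r$ is live at $V+p$, and so it is positive there. The edge of $F$ opposite to $[p]$ is then positive too. Thus $F$ has no negative edge, contrary to (U4).
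\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
We define a multigraph $\Gamma$ on the vertices outside $U$, with one edge for each edge or face in $U$.
\begin{itemize}
\item An edge in $U$ has both ends outside $U$ by Lemma~\ref{lem:nodead}. We put it into $\Gamma$.
\item If a face in $U$ has a corner $V\in U$, then by (U4) and Lemma~\ref{lem:nodead} it is the face of a live cut $(p,q)$ at $V$. We join $V+p$ to $V+q$. The fourth corner is in $U$ or is joined to one of these two by an edge in $U$.
\item If a face in $U$ has no corner in $U$, then two opposite edges have opposite signs and the other two are in $U$. We put the positive edge into $\Gamma$.
\end{itemize}
No subgraph of $\Gamma$ has more edges than vertices. Otherwise we adjoin the missing corners of the faces involved. Each brings a further cell of $U$ of its own, and (U2) is violated.

For an edge or face $\sigma\in U$, let $Y_\sigma$ be the set of its corners outside $U$. For a vertex $\sigma\in U$, let $Y_\sigma$ consist of its six neighbors in $\Z^3$. Each $Y_\sigma$ induces a connected subgraph of $\Gamma$. For a vertex, this holds because the cuts form $K_{2,4}$ or $K_{3,3}$ with at most a matching removed. If $\sigma,\sigma'\in U$ touch, then $Y_\sigma$ meets $Y_{\sigma'}$.

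Let $U^*$ be a minimal subset of $U$ that separates the origin from a distant vertex in $\cG$. Any two cells of $U^*$ are joined by a chain in $U^*$, by the following argument of Tim\'ar \cite{Tim}. Suppose that $U^*$ splits into nonempty parts $U_1,U_2$ that do not touch. By minimality, the two vertices are joined by paths $\pi_j$ avoiding $U_j$. Modulo two, $\pi_1+\pi_2$ is a sum of boundaries of fine squares. Let $z_2$ be the sum of those that meet $U_2$ and $z_1$ the sum of the rest. Then $\pi_1+z_2=\pi_2+z_1$ avoids both parts and contains a path between the two vertices, which is impossible. Hence all $Y_\sigma$ with $\sigma\in U^*$ lie in one component of $\Gamma$.

In each of the planes $x_3=\pm2$, a closed chain of $U^*$ winds around the $x_3$-axis. In the maximum norm, its cells have distance at least $5/2$ from the axis, and $Y_\sigma$ lies within distance one of $\sigma$. Following the sets $Y_\sigma$ along the chain, we obtain a closed walk in $\Gamma$ that also winds around the axis and therefore contains a cycle. The two cycles lie in $1\le x_3\le3$ and in $-3\le x_3\le-1$. A connected graph with two disjoint cycles has more edges than vertices. This contradiction completes the proof.
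\end{proof}

\subsection{The lower bound}
We return to $\cT_k$ and assume that the blocks form an $L$-partition. A \emph{window} is a cube of side $(2L+16)h$ in $\overline\Omega$ that is a union of coarse elements. Its center is a coarse vertex. Constants $C_L$ depend only on $L$, and $C$ and $c$ are positive absolute constants.

Let $S_i$ be the set of nodes of $\cG_k$ that cannot be joined to $\partial\Omega$ without using an edge of $\cB_i$.

\begin{lem}\label{lem:measure}
For each window there is a functional $\mu(\varphi)=\sum_x\mu_x\varphi(x)$ with $\sum_x\mu_x^2=1$ that vanishes on all coarse continuous trilinear functions. Its nodes $x$ lie on coarse faces in the interior of the window and belong to no $S_i$.
\end{lem}
\begin{proof}
From a node outside the bounding box of $\cB_i$, one reaches $\partial\Omega$ along a straight path that leads away from the box. For a face center in the substructuring graph, one sideways step may be needed first. Thus $S_i$ lies in that box. Call the components of the subgraph induced by $S_i$ the \emph{chambers} of $\cB_i$. Every edge that leaves such a chamber belongs to $\cB_i$.

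Let $Z$ and $Z'$ be chambers of different blocks $\cB_i$ and $\cB_j$, and suppose that they meet or are adjacent. We claim that they are nested. The block $\cB_j$ is connected and contains no edge leaving $Z$. Hence it has no node in $Z$, or it lies entirely in $Z$. In the first case, $Z$ and its neighbors are connected without using $\cB_j$, so $Z\subset Z'$. The same applies with the roles exchanged. In the only remaining case, both blocks lie in $Z\cup Z'$. Then no edge leaves $Z\cup Z'$, which is impossible. It follows that every component of $\bigcup_iS_i$ is a chamber and lies in a cube of side $Lh$.

Take the nodes within distance $4h$ of the center of the window in the maximum norm. Let $S$ be their union with all components of $\bigcup_iS_i$ that meet them or are adjacent to them. The outside neighbors of $S$ belong to no $S_i$ and lie within distance $(L+6)h$ of the center. Now apply Proposition~\ref{prop:dep} to the nodes of $S$ that lie on coarse faces.
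\end{proof}

\begin{lem}\label{lem:slow}
If $\Omega$ contains $n$ windows with disjoint interiors, there is an $n$-dimensional subspace of $(I-P_{k-1})N_k$ on which
\begin{equation}\label{eq:slow}
\sum_i\|P_{k,i}\bw\|_a^2\le C_L\frac{h^2}{\alpha}\|\bw\|_a^2 .
\end{equation}
\end{lem}
\begin{proof}
Fix a window and the functional $\mu$ of Lemma~\ref{lem:measure}. Join the center to each node $x$ of $\mu$ by a shortest path $\pi_x$ of fine edges, and put
\[
\ell(\bv)=\sum_x\mu_x\int_{\pi_x}(\bv-\Pi_H\bv)\cdot\bm t\,ds .
\]
Then $\ell$ vanishes on $N_{k-1}$ and involves only unknowns in the window. Since $\mu$ annihilates constants and coarse functions,
\[
\ell(\nabla\varphi)=\mu(\varphi-I_H\varphi)=\mu(\varphi)\qquad\forall\,\varphi\in W_k .
\]

Let $\widetilde N_k^i=N_k^i$, except for the space of a substructuring block. In that case, let $\widetilde N_k^i\supset N_k^i$ be spanned by the $\phi_e$ with $e\in\cB_i$ and the interior spaces of the coarse elements that meet $\cB_i$. These spaces do not depend on $\alpha$. If $\nabla\varphi\in\widetilde N_k^i$ with $\varphi\in W_k$, then $\varphi$ vanishes at all nodes of $\cG_k$ outside $S_i$, where we take $S_i=\emptyset$ for an interior space. Thus $\ell$ vanishes on the curl-free fields in $\widetilde N_k^i$.

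For a given $L$, there are only finitely many possible node sets and nearby spaces $\widetilde N_k^i$, up to translation and scaling. We fix one choice of $\mu$ and of the paths for each node set. Equivalence of norms modulo the curl-free fields and scaling then give
\begin{equation}\label{eq:local}
|\ell(\bv)|^2\le C_Lh\|\CURL\bv\|^2\le C_L\frac h\alpha\|\bv\|_a^2\qquad\forall\,\bv\in N_k^i .
\end{equation}

Let $\mu_j$ and $\ell_j$ belong to the $j$th window. For $t\in\mathbb{R}^n$, define $\bw\in N_k$ by $a(\bw,\cdot)=\sum_jt_j\ell_j$. Then $P_{k-1}\bw=0$. Each local space meets at most $C_L$ windows and each window at most $C_L$ local spaces. Hence \eqref{eq:local} yields
\[
\sum_i\|P_{k,i}\bw\|_a^2\le C_Lh|t|^2/\alpha .
\]
For $\varphi=\sum_jt_j\sum_x\mu_{j,x}\psi_x$, we have $a(\bw,\nabla\varphi)=|t|^2$ and $\|\nabla\varphi\|_a^2\le Ch|t|^2$. Therefore $|t|^2\le Ch\|\bw\|_a^2$. This proves \eqref{eq:slow} and shows that $t\mapsto\bw$ is injective.
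\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:3D}
On a level $k\ge1$, consider a block smoother or a substructuring smoother, additive or multiplicative, whose blocks form an $L$-partition. Assume that every side of $\Omega$ has length at least $(2L+16)h$. Let $\alpha>0$ and $m\ge1$. For every $\gamma\ge1$, and also for the two-grid method, $E_k$ has at least $\dim N_k/(192(L+8)^3)$ eigenvalues that are at least $1-C_Lmh^2/\alpha$. In particular,
\begin{equation}\label{eq:lower}
\|E_k\|_a\ge1-C_L\frac{mh^2}{\alpha}.
\end{equation}
For additive smoothing, we also have
\begin{equation}\label{eq:upper}
\|E_k\|_a\le\Bigl(1-\frac{c\,\eta h^2}{\alpha+h^2}\Bigr)^{2m}.
\end{equation}
\end{thm}
\begin{proof}
Packing windows from a corner of $\Omega$ covers at least one eighth of the fine cubes, and there are at most three unknowns per cube. So Lemma~\ref{lem:slow} applies with $n\ge\dim N_k/(192(L+8)^3)$. Let $\bw$ belong to its subspace, with $\|\bw\|_a=1$. Put $\varepsilon=C_Lh^2/\alpha$ and $\delta=1-a(R_k\bw,\bw)$. Since $P_{k-1}\bw=0$, \eqref{eq:E} gives
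\[
a(E_k\bw,\bw)\ge\|(I-P_{k-1})R_k\bw\|_a^2\ge a(R_k\bw,\bw)^2\ge1-2\delta .
\]

For additive smoothing, $I-R_k\le m\eta\sum_iP_{k,i}$ and $\eta\le1$, so $\delta\le m\varepsilon$. For multiplicative smoothing, write $\bw-R_k\bw=\sum_j\bv_j$, where the $\bv_j$ are the successive local corrections. Each is an orthogonal projection of the current error, so
\[
\sum_j\|\bv_j\|_a^2=1-\|R_k\bw\|_a^2\le2\delta .
\]
Each local space is used $m$ times. By \eqref{eq:slow} and the Cauchy--Schwarz inequality,
\[
\delta=\sum_ja(\bv_j,\bw)\le(2\delta)^{1/2}(m\varepsilon)^{1/2},
\]
and hence $\delta\le2m\varepsilon$. In both cases $a(E_k\bw,\bw)\ge1-4m\varepsilon$. The min--max principle gives the eigenvalue count and \eqref{eq:lower}.

For \eqref{eq:upper}, split the unknowns of $\bv\in N_k$ according to the blocks. By scaling and an inverse inequality, the energies of the pieces add up to at most $C(1+\alpha h^{-2})\|\bv\|^2$. For substructuring, we subtract from each piece its projection onto the interior spaces, which does not increase its energy. The remaining interior part is an $a$-orthogonal projection of $\bv$. In both cases $\sum_iP_{k,i}\ge ch^2(\alpha+h^2)^{-1}I$. Since $\|E_k\|_a\le\|R_k\|_a^2$, we obtain \eqref{eq:upper}.
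\end{proof}

Thus, for additive smoothing with fixed $L$, $m$, and $\eta$, the gap $1-\|E_k\|_a$ has the exact order $h^2/\alpha$ whenever the theorem applies and $h^2\le\alpha$.

\begin{rem}\label{rem:two}
Two local spaces per unknown are enough. Take as blocks the stars of the interior nodes of $\cG_k$, as in \cite{AFW00}. By \cite[Lemma~2]{Oh}, every $\bw\in(I-P_{k-1})N_k$ can be written as $\br+\nabla\varphi$ with $\br\in N_k$, $\varphi\in W_k$, and
\begin{equation}\label{eq:HD}
(1+\alpha h^{-2})\|\br\|^2+h^{-2}\|\varphi\|^2\le C\|\bw\|_a^2 .
\end{equation}
Expanding $\br$ and $\varphi$ in their bases gives a stable splitting over the fine vertex patches. For substructuring, one subtracts the interior projections as above. With a fixed admissible $\eta$, uniform V--cycle convergence follows as in \cite[Section~4.2]{Oh}.
\end{rem}

\section{A block Jacobi smoother in two dimensions}\label{sec:2D}
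In this section $\Omega=(0,1)^2$, the curl in \eqref{eq:form} is scalar, and $\cT_k$ consists of squares of side $h_k=2^{-k}$. The spaces $N_k$ and $W_k$ are the lowest order edge space and the bilinear space, with homogeneous boundary conditions. In particular, $N_0=\{0\}$.

\subsection{The partition}
On level $k$ we use the diagonal coordinates
\[
\xi=\frac{x_1+x_2}{2H},\qquad\zeta=\frac{x_1-x_2}{2H},
\]
and measure distances in the maximum norm of $(\xi,\zeta)$. The \emph{long walls} are the lines $\zeta=4+8j$, $j\in\Z$. The \emph{short walls} are those of the segments
\[
\xi=4+8i,\qquad4+8j\le\zeta\le12+8j,\qquad i\equiv j\pmod 2,
\]
that are contained in the open square $\Omega$. At each end of a short wall, three wall segments meet in a T-junction.

The walls cut $\Omega$ into convex bricks, which extend over at most $32$ units in $\xi$ and $8$ units in $\zeta$. Walls run along diagonals of fine squares, so each open interior edge of $\cT_k$ lies in exactly one brick. We take the edges in a brick as a block. This is an $80$-partition. Any $0<\eta\le1/4$ is admissible, since a square has four edges.

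Let $U_k$ be the set of interior vertices of $\cT_k$ on the walls. It is empty for $k\le4$. For every other interior vertex $x$, the field $\nabla\psi_x$ belongs to a single local space.

\subsection{Stability estimates}
The first lemma shows that Proposition~\ref{prop:dep} has no planar analogue.

\begin{lem}\label{lem:ext}
There are linear operators $J_k:W_k\to W_{k-1}$ such that $J_k\varphi=\varphi$ on $U_k$ and $\|J_k\varphi\|\le C\|\varphi\|$. Moreover, $J_k=0$ for $k\le4$, and $J_{k-1}J_k\varphi$ vanishes on $U_{k-2}$ for $k\ge3$.
\end{lem}
\begin{proof}
Call a coarse vertex black if $\xi$ and $\zeta$ are integers there, and white otherwise. Then $U_k$ consists of black vertices and of the centers of the coarse squares whose black diagonal lies on a wall. Set $J_k\varphi=\varphi$ at the black vertices on the walls, and $J_k\varphi=0$ at the other black vertices. For each wall square, the condition at its center now prescribes the sum of the values at its two white corners.

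Two wall squares share a white corner only if they meet at a junction. There, three wall squares link four white vertices in a path. These vertices are interior, because junctions lie on $8H\Z^2$. We set the value at one end of the path to zero and solve for the other three in turn. Every other wall square has an interior white corner, since no wall ends at a corner of $\Omega$. We give the whole sum to one such corner. All remaining values are zero.

The construction is local with bounded coefficients, which gives the $L^2$ bound. It also shows the following. If $J_k\varphi$ is nonzero at a coarse vertex, then this vertex is within distance $1/2$ of a wall, and within distance $3/2$ of a point of $U_k$ where $\varphi\ne0$.

In the coordinates of level $k$, the walls of levels $k$, $k-1$, and $k-2$ lie on lines where one coordinate belongs to $4+8\Z$, $8+16\Z$, and $16\Z$, respectively. Suppose that $J_{k-1}J_k\varphi(z)\ne0$ for some $z\in U_{k-2}$. Then $J_k\varphi(z')\ne0$ for some $z'\in U_{k-1}$ within distance $3$ of $z$. One coordinate of $z'$ is in $8+16\Z$, and the other must be within $1/2$ of $4+8\Z$. Both are at least $7/2$ away from $16\Z$. But $z$ has a coordinate in $16\Z$, a contradiction.
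\end{proof}

The next lemma and its proof are due to Arnold, Falk, and Winther \cite{AFW97,AFW00} for simplicial meshes. We include the argument for squares.

\begin{lem}\label{lem:HD}
Every $\bw\in(I-P_{k-1})N_k$ can be written as $\br+\nabla\varphi$ with $\br\in N_k$ and $\varphi\in W_k$ satisfying \eqref{eq:HD}.
\end{lem}
\begin{proof}
Let $\nabla\varphi$ be the $L^2$ projection of $\bw$ onto $\nabla W_k$, so that $\|\br\|^2+\|\nabla\varphi\|^2=\|\bw\|^2$. Since $\nabla\varphi$ is orthogonal to $\nabla W_{k-1}$, the usual duality argument gives $\|\varphi\|\le CH\|\bw\|$.

By convexity, divergence-free fields $\bz\in H_0(\mathbf{curl};\Omega)$ satisfy $|\bz|_{H^1}\le C\|\CURL\bz\|$. Let $\widetilde\br$ be the field of this kind with $\CURL\widetilde\br=\CURL\bw$. Then $\br-\Pi_h\widetilde\br\in\nabla W_k$ is orthogonal to $\br$, so
\[
\|\br\|\le\|\Pi_h\widetilde\br\|\le\|\widetilde\br\|+Ch\|\CURL\bw\| .
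\]
Define $\bz\in H_0(\mathbf{curl};\Omega)$ by $a(\bz,\cdot)=(\widetilde\br,\cdot)$. It is divergence-free and satisfies
\[
\sqrt\alpha\,\|\CURL\bz\|\le\|\widetilde\br\|,\qquad\alpha|\CURL\bz|_{H^1}=\|\widetilde\br-\bz\|\le2\|\widetilde\br\| .
\]
As $\CURL\Pi_H\bz$ is the elementwise mean of $\CURL\bz$, we obtain
\[
\|\widetilde\br\|^2=(\widetilde\br,\bw)=a(\bz-\Pi_H\bz,\bw)\le CH\alpha^{-1/2}\|\widetilde\br\|\,\|\bw\|_a .
\]
These estimates give \eqref{eq:HD}.
\end{proof}

\begin{lem}\label{lem:stable}
Every $\bw\in(I-P_{k-1})N_k$ has a decomposition
\[
\bw=\sum_{j=\max(1,k-2)}^k\ \sum_i\by_{j,i},\qquad\by_{j,i}\in N_j^i,\qquad\sum_{j,i}\|\by_{j,i}\|_a^2\le C\|\bw\|_a^2 .
\]
\end{lem}
\begin{proof}
Write $\bw=\br+\nabla\varphi$ as in Lemma~\ref{lem:HD}. Splitting $\br$ over the blocks of level $k$ gives pieces of total energy at most $C(1+\alpha h^{-2})\|\br\|^2$. Next, write
\[
\varphi=(\varphi-J_k\varphi)+(J_k\varphi-J_{k-1}J_k\varphi)+J_{k-1}J_k\varphi ,
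\]
where only the first term is present for $k\le4$. By Lemma~\ref{lem:ext}, the three terms belong to $W_j$ and vanish on $U_j$ for $j=k,k-1,k-2$, respectively. Group the nodal expansion of each term by the bricks of its level. The gradients of the groups lie in the local spaces, and their total energy is at most $Ch^{-2}\|\varphi\|^2$. Now use \eqref{eq:HD}.
\end{proof}

\subsection{Convergence of the V--cycle}
\begin{thm}\label{thm:2D}
On the unit square, use the additive block smoother with the above $80$-partitions and $0<\eta\le1/4$. Then the V--cycle satisfies
\[
\|E_k\|_a\le1-c\,\eta\qquad\forall\,k\ge1,\ m\ge1,\ \alpha>0,
\]
where $c>0$ is an absolute constant.
\end{thm}
\begin{proof}
We use the product technique of \cite{BPWX}. On $N_k$, define
\[
K_j=I-\Bigl(I-\eta\sum_iP_{j,i}\Bigr)^m,\qquad1\le j\le k .
\]
The range of $K_j$ lies in $N_j$, and $\eta\sum_iP_{j,i}\le K_j\le I$. By \eqref{eq:E}, $E_k=\Phi\Phi^*$ with $\Phi=(I-K_k)\cdots(I-K_1)$. Given $\bv=\bv_0\in N_k$, put $\bv_j=(I-K_j)\bv_{j-1}$ and $\delta_j^2=a(K_j\bv_{j-1},\bv_{j-1})$. Then
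\begin{equation}\label{eq:decrease}
\|\bv_j-\bv_{j-1}\|_a\le\delta_j,\qquad\|\bv\|_a^2-\|\Phi\bv\|_a^2\ge\sum_j\delta_j^2 .
\end{equation}

Let $\bw_l=(P_l-P_{l-1})\bv$. Since $\bv-\bv_{l-1}\in N_{l-1}$, we have $\|\bw_l\|_a^2=a(\bv_{l-1},\bw_l)$. Decompose $\bw_l$ by Lemma~\ref{lem:stable}, and put $\by_j=\sum_i\by_{j,i}$. Each square meets the supports of at most four local spaces, so $\|\by_j\|_a\le C\|\bw_l\|_a$. For each of the levels $j$ involved,
\begin{align*}
a(\bv_{l-1},\by_j)&=\sum_ia(P_{j,i}\bv_{j-1},\by_{j,i})+a(\bv_{l-1}-\bv_{j-1},\by_j)\\
&\le C\eta^{-1/2}(\delta_{l-2}+\delta_{l-1}+\delta_l)\|\bw_l\|_a,
\end{align*}
where $\delta_0=\delta_{-1}=0$. Summing over $j$ bounds $\|\bw_l\|_a$, and we obtain
\[
\|\bv\|_a^2=\sum_l\|\bw_l\|_a^2\le C\eta^{-1}\sum_j\delta_j^2 .
\]
With \eqref{eq:decrease}, this gives $\|E_k\|_a=\|\Phi\|_a^2\le1-c\,\eta$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}
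For the smoothers of Section~\ref{sec:mg} with connected blocks of bounded size, we have determined how many local problems must be allowed to share an unknown if the V--cycle is to converge uniformly. The number is two on a three-dimensional box and one on the unit square. In particular, the fourfold sharing in \cite{Oh} can be halved but not removed within this class.

The lower bound concerns a single partition of the standard edge unknowns on the finest level, together with the standard coarse space. It does not cover a change of basis, an additional sweep over potentials, or an enriched coarse space. The constant $C_L$ comes from a finiteness argument, and we have not estimated its growth. Connectedness of the blocks is used only in Lemma~\ref{lem:measure}. We do not know whether it can be dropped.

\end{document}
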